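\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\tO}{\widetilde O}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\val}{\mathrm{val}}

\title{Information Design for Hybrid Work in Nearly Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A planner signals a bounded, continuously distributed risk parameter to workers who choose between in-person and remote work. Her bounded utility depends on both the occupancy and the risk. When this utility is Lipschitz and the workers' values have a positive, continuous and bounded density, Shah, Amin and Jaillet compute an $\epsilon$-optimal mechanism in time $O(\epsilon^{-5})$, using $O(\epsilon^{-1})$ intervals of the risk parameter.

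\noindent We determine the complexity of this problem up to logarithmic factors, in a model where arithmetic and the evaluation and inversion of the primitives have unit cost. Suppose the utility is Lipschitz in the risk, and piecewise Lipschitz and upper semicontinuous in the occupancy. Then a randomized algorithm finds an $\epsilon$-optimal mechanism in time $\tO(\epsilon^{-2})$, for every distribution of workers' values. Suppose also that the utility is smooth of order $s\in(1,2]$ in the risk, and that either the prior has a bounded density or the utility is Lipschitz in the posterior mean. Then $O(\epsilon^{-1/s})$ intervals and time $\tO(\epsilon^{-1-1/s})$ suffice. Under joint smoothness of order $s$ in the risk and the posterior mean, the time falls to $\tO(\epsilon^{-2/s})$.

\noindent Each running time is matched, up to logarithmic factors, by a worst-case lower bound on the number of utility evaluations. The numbers of intervals are also of optimal order.
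\end{abstract}

\section{Introduction}

\subsection{Motivation and Focus}
An employer or public health agency can influence workplace attendance through what it announces about the risk of infection. \citet{SAJ} model this as an information design problem with a continuous state. They obtain closed-form mechanisms for a planner who wants the occupancy to lie in a fixed set. When the desired occupancy varies with the risk, they turn to computation.

Their Theorem 2 assumes that the planner's utility is Lipschitz and that the workers' values have a positive, continuous and bounded density. It places uniform grids of order $1/\epsilon$ points on the state and on the occupancy, and shows that the resulting linear program gives an $\epsilon$-optimal mechanism. The stated running time is $O(\epsilon^{-5})$. The theorem does not cover preferences with jumps, such as capacity limits, or workforces whose values have atoms. The authors also observe in smooth examples that the error falls much faster than their bound predicts.

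This paper asks: \emph{How finely must the planner divide the risk parameter, and how long must she compute, to come within $\epsilon$ of the optimal mechanism?}

\subsection{Our setting and main contributions}
We keep the model of \citet{SAJ}. The state $\theta$ has a continuous prior $F$ on a bounded interval, and the workers' values have distribution $G$. The planner's bounded utility $h(y;\theta)$ depends on the mass $y$ of remote workers. In equilibrium $y=m(a)$, where $a$ is the posterior mean, and we write $u(a,\theta)=h(m(a);\theta)$. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{p{9.6cm}ll}
\toprule
Assumptions & Intervals & Time\\
\midrule
\citet{SAJ}: $h$ Lipschitz; $G$ has a positive, continuous, bounded density & $O(\epsilon^{-1})$ & $O(\epsilon^{-5})$\\
\midrule
(i) $h$ Lipschitz in $\theta$, piecewise Lipschitz and upper semicontinuous in $y$; any $G$ & $\Theta(\epsilon^{-1})$ & $\widetilde\Theta(\epsilon^{-2})$\\[2pt]
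(ii) As in (i), with $h$ smooth of order $s$ in $\theta$; either $F$ has a bounded density or $u$ is Lipschitz in $a$ & $\Theta(\epsilon^{-1/s})$ & $\widetilde\Theta(\epsilon^{-1-1/s})$\\[2pt]
(iii) $u$ jointly smooth of order $s$ & $\Theta(\epsilon^{-1/s})$ & $\widetilde\Theta(\epsilon^{-2/s})$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of an $\epsilon$-optimal mechanism, for $1<s\le2$. The new algorithms are randomized. Sec.~\ref{sec:pref} gives the precise assumptions and the model of computation.}
\label{tab}
\end{table}

Our first result is structural (Theorem~\ref{thm:structure}). We construct a partition of the state space into at most $7n$ intervals that depends only on the prior. If the utility is Lipschitz in the state, a planner who observes only the interval loses $O(1/n)$. If it is smooth of order $s$ in the state and the prior has a bounded density, she loses $O(n^{-s})$. Neither bound needs any regularity of $G$ or any continuity of $h$ in $y$. Without such regularity, an arbitrarily small change in a posterior mean can destroy the value of a signal, so the usual rounding arguments fail. We instead reproduce the posterior means of any given mechanism \emph{exactly}, outside an event of small probability.

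Our second result is the algorithm (Theorem~\ref{thm:main}). We reduce the discretized problem to a linear program with two nonzero coefficients per variable, and apply the solver of \citet{JKLS} as a black box. A rescaling and a repair step make the posterior means exact, and make the running time independent of how tightly the grid points cluster. For the polynomial preferences and uniform values in the computational study of \citet{SAJ}, the guarantee improves from $O(\epsilon^{-5})$ to $\tO(\epsilon^{-1})$.

Our third result shows that no exponent in rows (i)--(iii) can be lowered (Theorem~\ref{thm:lower}). The bounds on time hold for every randomized algorithm that learns the utility by evaluating it, whatever the form of its output.

\subsection{Related Work}
The problem is one of Bayesian persuasion \citep{KG}, and the closest result is Theorem 2 of \citet{SAJ}. Their linear program has three nonzero coefficients per variable. A more recent general-purpose solver \citep{BLL} solves it to high accuracy in time $\tO(\epsilon^{-3})$, but this changes neither the assumptions nor the number of intervals. Approximation schemes for related models are given by \citet{FT}, for calibrated predictions, and by \citet{DFQW}, for consumer search with a Lipschitz utility. We know of no earlier matching upper and lower bounds for the present problem.

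Several of our tools come from earlier work. We describe feasible posterior means through integrated distribution functions, as in \citet{GK}. The linear program over joint laws of state and action, and the reduction to signals that pool at most two states, are as in \citet{KCW}. The cancellation of first-order errors by conditional means is standard in quantization; see \citet{JP} and \citet{EN} for its use in optimal transport. We also use a martingale coupling of \citet{JM}. Our bound on evaluations follows the standard method of hiding bumps at random locations.

Losses of order $n^{-2}$ from using $n$ categories go back at least to \citet{W}. In persuasion, \citet{SB} bound the quantization error for quadratic costs, and \citet{DK} prove Lipschitz stability in the prior for Lipschitz objectives. \citet{LSZ}, \citet{CLTT} and \citet{BCC} limit the number of signals or require deterministic partitions. Following \citet{SAJ}, we limit the number of intervals and allow the signal to be random within each one.

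\section{Model and Problem Formulation}

\subsection{Agents and Information Environment}
A unit mass of agents choose between in-person and remote work. The state $\theta$ has a continuous distribution function $F$ on a bounded interval, which we rescale to $[0,1]$. Its mean is $\mu^\circ$. Remote work pays zero. When a mass $y$ works remotely, in-person work pays $v-\theta c_1(y)-c_2(y)$, where the private value $v$ has distribution $G$ on $\mathbb R_+$. The functions $c_1,c_2$ are continuous and vanish at $1$, with $c_1$ strictly decreasing and $c_2$ weakly decreasing.

The planner commits to a mechanism $\pi$, which draws a public signal from a distribution $z_\theta$ in state $\theta$. The mechanism is \emph{based on} a partition of $[0,1]$ into intervals if $z_\theta$ is constant on each interval.

\subsection{Equilibrium characterization}
By Proposition 1 and Lemma 1 of \citet{SAJ}, a signal with posterior mean $a$ leads to the remote mass
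\[
m(a)=\inf\{y\ge0:\ G^{-1}(y)\ge c_1(y)a+c_2(y)\},
\]
and $m:[0,1]\to[0,1]$ is nondecreasing and continuous.\footnote{If $G$ has an atom at zero, $m$ may jump at $a=0$. Posterior means are almost surely positive, so we then redefine $m(0)$ as the right limit.}

\subsection{Planner preferences and information design problem}\label{sec:pref}
The planner has a bounded Borel utility $h(y;\theta)$, normalized to take values in $[0,1]$. Put $u(a,\theta)=h(m(a);\theta)$. The value of a mechanism is $V(\pi)=\E\,u(a,\theta)$, where $a$ is the posterior mean it induces. Let $V^*=\sup_\pi V(\pi)$. We call $\pi$ \emph{$\epsilon$-optimal} if $V(\pi)\ge V^*-\epsilon$.

\begin{definition}
A \emph{plan} is a pair $(b,X)$ of $[0,1]$-valued random variables with $\E[X\mid b]=b$. It is a plan \emph{for} the law of $X$, and its \emph{value} is $\E\,u(b,X)$.
\end{definition}

Every mechanism gives a plan $(a,\theta)$ for $F$, and every such plan is implemented by announcing $a$. Thus $V^*$ is the supremum of the values of plans for $F$.

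We use the following conditions, in which $s\in[1,2]$ and $\eta\ge1$.
\begin{itemize}
\item[$(\mathrm A_s)$] For all $a,\theta_0$ there is a number $q$ such that, for all $\theta$,
\[|u(a,\theta)-u(a,\theta_0)-q(\theta-\theta_0)|\le\eta|\theta-\theta_0|^s.\]
\item[$(\mathrm B)$] There are points $0=y_0<\dots<y_\ell=1$ such that, for every $\theta$, the function $h(\cdot\,;\theta)$ is upper semicontinuous on $[0,1]$ and $\lambda$-Lipschitz on each $(y_{i-1},y_i)$.
\item[$(\mathrm C_s)$] We have $s>1$, and $u$ is continuously differentiable on $[0,1]^2$. Both partial derivatives are H\"older continuous with exponent $s-1$ and constant $\eta$.
\end{itemize}
For every $G$, condition $(\mathrm A_1)$ holds if $h$ is $\eta$-Lipschitz in $\theta$, and $(\mathrm A_2)$ holds if $\partial_\theta h$ is. Condition (B) allows Lipschitz preferences. It also allows indicators of finitely many closed occupancy ranges, with nonnegative state-dependent weights. The hypotheses of \citet[Theorem 2]{SAJ} imply $(\mathrm A_1)$ and (B), and that paper shows that they make $m$, and hence $u$, Lipschitz in $a$.

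An algorithm is given the constants and breakpoints in the conditions being assumed. We charge unit cost for an arithmetic operation on real numbers and for an evaluation of $h$. We also charge unit cost for a value, or the endpoints of a level set, of the monotone functions $m$, $F$ and
\[
I(c)=\E(c-\theta)_+=\int_0^cF(t)\,dt,\qquad J(c)=\E(\theta-c)_+ .
\]
The notation $\tO$ hides polylogarithmic factors, including those in $1/\epsilon$.

\section{Interval-Based Mechanisms}\label{sec:interval}

\subsection{A partition that depends only on the prior}

\begin{definition}\label{def:part}
For $n\ge1$, the partition $\Pn$ cuts $[0,1]$ at the following points, for $k=1,\dots,n-1$:
\begin{itemize}
\item[(P1)] the point $k/n$;
\item[(P2)] for each of $F$ and $1-F$, one point where it equals $(k/n)^2$;
\item[(P3)] if $F$ has a density bounded by $D$: for each of $F$, $I$, $1-F$ and $J$, one point (if any exists) where it equals $(k/n)^r$, with $r=4\ln(8D)$.
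\end{itemize}
\end{definition}

There are at most $7n$ intervals, which we call cells. Let $\nu$ be the conditional mean of $\theta$ given its cell. Its law $F_n$ puts masses $p_1,\dots,p_N>0$ on points $\nu_1<\dots<\nu_N$, with $N\le7n$. Let $V_n^*$ be the supremum of the values of plans for $F_n$.

A plan $(b,Y)$ for $F_n$ \emph{induces} a mechanism based on $\Pn$. In the cell with mean $\nu_j$, this mechanism draws its signal from the law of $b$ given $Y=\nu_j$. On cells of zero probability the signal is arbitrary. The posterior mean after signal $b$ is then exactly $b$.

We measure the information lost by pooling each cell through the gap
\[
g(c)=I(c)-\E(c-\nu)_+=J(c)-\E(\nu-c)_+ .
\]
The next lemma says that this gap is a small fraction of both $I$ and $J$, except at points where no mechanism can often place its posterior mean.

\begin{lemma}\label{lem:weights}
Let $\omega=32/n$. There are a nonincreasing function $w_-$ and a nondecreasing function $w_+$, from $[0,1]$ to $[0,1]$, such that $g\le w_-I$, $g\le w_+J$, and
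\[
\E[w_-(a)+w_+(a)]\le\omega\quad\text{for every plan $(a,\theta)$ for $F$.}
\]
If $F$ has a density bounded by $D$, the same statement holds with $\omega=53r^2/n^2$.
\end{lemma}

\subsection{Loss from discretizing the state}
Write $X\cx Y$ if the law of $X$ is a mean-preserving contraction of the law of $Y$, and let $W_1$ be the Wasserstein distance between laws. We turn a plan for $F$ into a plan for $F_n$ in two steps. The first step contracts the state until it is less dispersed than $\nu$, and rarely changes the posterior mean.

\begin{lemma}\label{lem:contract}
Let $\omega$ be as in either case of Lemma~\ref{lem:weights}. For every plan $(a,\theta)$ for $F$ there is a plan $(b,X)$, on an extension of the probability space, such that
\[
\P(b\ne a)\le\omega,\qquad \E[\theta\mid b,X]=X,\qquad \E|\theta-X|\le3\omega,\qquad X\cx\nu .
\]
\end{lemma}

The second step spreads the contracted state out to $F_n$, and changes no posterior mean.

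\begin{lemma}\label{lem:spread}
Assume $(\mathrm A_s)$. If $(b,X)$ is a plan and $X\cx\nu$, then
\[
V_n^*\ge \E\,u(b,X)-\eta\min\big\{2W_1(X,\nu),\ (\E\nu^2-\E X^2)^{s/2}\big\}.
\]
\end{lemma}

\begin{theorem}\label{thm:structure}
Let $F$ be continuous, let $G$ be arbitrary, and assume $(\mathrm A_s)$. Every plan for $F_n$ with value at least $V_n^*-\epsilon'$ induces an $(E_n+\epsilon')$-optimal mechanism based on $\Pn$. Here, for an absolute constant $C$, one may take:
\begin{itemize}
\item[(i)] $E_n=C\eta/n$, with no further assumption;
\item[(ii)] $E_n=C\eta\ln^2(8D)/n^s$, if $F$ has a density bounded by $D$;
\item[(iii)] $E_n=13\eta/n^s+2L/n^2$, if $u$ is $L$-Lipschitz in $a$.
\end{itemize}
\end{theorem}

The proofs are in Appendix~\ref{app:interval}. In cases (i) and (ii), the bound does not depend on $G$, $c_1$, $c_2$, or on how $h$ varies with the occupancy. The planner can therefore fix her risk categories before she knows the workforce or her occupancy targets.

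\section{Computing the Mechanism}\label{sec:alg}

\subsection{LP-based Design for Discretized Problem}
A \emph{grid} is a finite set $\A\subset[0,1]$ that contains $0$, $1$ and every $\nu_j$. Let $K=|\A|$. The plans for $F_n$ with posterior means in $\A$ are the feasible solutions of
\begin{equation}\label{LP}
\begin{array}{lll}
\text{maximize}&\sum_{j}\sum_{a\in\A}u(a,\nu_j)\,z_{ja}\\[3pt]
\text{subject to}&\sum_{a\in\A}z_{ja}=p_j,&j=1,\dots,N,\\[3pt]
&\sum_{j}(\nu_j-a)\,z_{ja}=0,&a\in\A,\\[3pt]
&z\ge0 .
\end{array}
\end{equation}
The program is feasible, since the planner may reveal the cell. Denote its value by $\val(\A)$. Little is lost by requiring the posterior means to lie exactly on a grid.

\begin{lemma}\label{lem:grid}
(a) Under {\rm(B)}, for each integer $\tau\ge1$ there is a grid with $K\le N+2(\tau+\ell+1)$ and $\val(\A)\ge V_n^*-\lambda/\tau$.

\noindent(b) Under $(\mathrm C_s)$, there is a grid with $K\le N+n+1$ and $\val(\A)\ge V_n^*-3\eta/n^s$.
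\end{lemma}

Each variable of \eqref{LP} occurs in at most two equality constraints, so the solver of \citet{JKLS} applies. That solver satisfies the constraints only approximately, which is not enough when $u$ is discontinuous. Its running time also depends on the smallest nonzero coefficient, which can be arbitrarily small here. The next lemma removes both difficulties.

\begin{lemma}\label{lem:solve}
For $\epsilon\in(0,1)$, a randomized algorithm running in time $\tO(NK+K^{3/2})$ finds, with high probability, an exactly feasible solution of \eqref{LP} with value at least $\val(\A)-\epsilon$. The hidden factors depend only on $K$ and $\epsilon$.
\end{lemma}

\subsection{$\epsilon$-optimal Design}
Combining these lemmas with Theorem~\ref{thm:structure} gives the main result (see Appendix~\ref{app:alg} for the proofs).

\begin{theorem}\label{thm:main}
Let $F$ be continuous, let $G$ be arbitrary, and let $\epsilon\in(0,1)$. In the model of Sec.~\ref{sec:pref}, a randomized algorithm returns, with high probability, an $\epsilon$-optimal interval-based mechanism at the following cost.
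\begin{itemize}
\item[(i)] Under $(\mathrm A_1)$ and {\rm(B)}: $O(\epsilon^{-1})$ intervals and time $\tO(\epsilon^{-2})$.
\item[(ii)] Under $(\mathrm A_s)$ and {\rm(B)}, if $F$ has a density bounded by $D$ or $u$ is $L$-Lipschitz in $a$: $O(\epsilon^{-1/s})$ intervals and time $\tO(\epsilon^{-1-1/s})$.
\item[(iii)] Under $(\mathrm C_s)$: $O(\epsilon^{-1/s})$ intervals and time $\tO(\epsilon^{-2/s})$.
\end{itemize}
The implied constants depend only on those of $\eta,\lambda,\ell,D,L$ that appear in the hypotheses.
\end{theorem}

Case (i) contains every instance covered by \citet[Theorem 2]{SAJ}. If such an instance is affine in $\theta$, as the expected cost of infection is, case (ii) applies with $s=2$. It gives $O(\epsilon^{-1/2})$ intervals and time $\tO(\epsilon^{-3/2})$. In Sec.~5 of that paper, $h$ is a polynomial and $m(a)=a/(6+a)$ before rescaling, so case (iii) applies with $s=2$.

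\section{Lower Bounds}\label{sec:lower}
Throughout this section, $c_1(y)=1-y$ and $c_2=0$. In the \emph{uniform environment}, $F$ and $G$ are uniform on $[0,1]$, so that $m(a)=a/(1+a)$.\footnote{Only the restriction of $G$ to $[0,1/2]$ affects $m$. One may therefore replace $G$ by a distribution with a positive, continuous and bounded density on $\mathbb R_+$.} Any function $u$ then arises from the preference
\[
h(y;\theta)=u\big(\min\{y/(1-y),1\},\theta\big).
\]
An evaluation of this $h$ is an evaluation of $u$. If $u$ is $1$-Lipschitz in $a$, then $h$ satisfies (B) with $\ell=1$ and $\lambda=4$.

Let $\mathcal U_s$ be the class of $u:[0,1]^2\to[0,1]$ that are $1$-Lipschitz in $a$ and satisfy $(\mathrm A_s)$ with $\eta=1$. For $s>1$, let $\mathcal U_s'$ be the subclass that also satisfies $(\mathrm C_s)$ with $\eta=1$.

\begin{theorem}\label{thm:lower}
Let $s\in[1,2]$.
\begin{itemize}
\item[(a)] In the uniform environment, suppose that an algorithm accesses $u$ only by evaluation and, for every $u\in\mathcal U_s$, returns an $\epsilon$-optimal mechanism with probability at least $2/3$. Then it makes $\Omega(\epsilon^{-1-1/s})$ evaluations in the worst case as $\epsilon\to0$. For $s>1$ and the class $\mathcal U_s'$, the bound is $\Omega(\epsilon^{-2/s})$.
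\item[(b)] In the uniform environment there is $u\in\mathcal U_s$, lying in $\mathcal U'_s$ if $s>1$, such that every mechanism based on $N$ intervals loses at least $\frac14(4N)^{-s}$.
\item[(c)] Let $h(y;\theta)=1-y$. For every $N$ there are continuous $F$ and $G$ such that every mechanism based on $N$ intervals loses at least $1/(4N)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Parts (a) and (b) match all three cases of Theorem~\ref{thm:main}. In (b) and (c) the intervals may be tailored to the instance. Part (c) shows that smoothness of $h$ alone gives no rate better than $1/n$ uniformly over $F$ and $G$. The extra hypotheses in cases (ii) and (iii) of Theorem~\ref{thm:structure} therefore cannot simply be dropped.

\section{Concluding Remarks}
For the three classes of preferences in Table~\ref{tab}, we have found the number of intervals needed for an $\epsilon$-optimal design up to a constant factor, and the time needed up to logarithmic factors. Capacity limits and atoms in the workers' values do not raise the worst-case exponent above that of the Lipschitz case.

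The time bounds rest on an asymptotically fast solver, and we make no claim about its practical speed. The error bounds of Theorem~\ref{thm:structure} and Lemma~\ref{lem:grid} hold however \eqref{LP} is solved. We have not determined the best dependence on the density bound $D$.

\begin{thebibliography}{99}\small
\bibitem[Bacchiocchi et~al.(2026)]{BCC} Bacchiocchi F, Cesari T, Colomboni R (2026) No extra signals needed: The uniform price of explainable information design. arXiv:2607.20364.
\bibitem[van den Brand et~al.(2021)]{BLL} van den Brand J, Lee YT, Liu YP, Saranurak T, Sidford A, Song Z, Wang D (2021) Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. \emph{Proc.\ 53rd ACM Symposium on Theory of Computing}.
\bibitem[Chen et~al.(2025)]{CLTT} Chen Y, Lin T, Tang W, Tucker-Foltz J (2025) Explainable information design. arXiv:2508.14196.
\bibitem[Du et~al.(2026)]{DFQW} Du Z, Fu H, Qin Y, Wang Z (2026) Algorithmic information design for searchers with uncertain alternatives. arXiv:2606.03527.
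\bibitem[Dworczak and Kolotilin(2024)]{DK} Dworczak P, Kolotilin A (2024) The persuasion duality. \emph{Theoretical Economics} 19.
\bibitem[Eckstein and Nutz(2022)]{EN} Eckstein S, Nutz M (2022) Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391.
\bibitem[Feng and Tang(2025)]{FT} Feng Y, Tang W (2025) Persuasive calibration. arXiv:2504.03211.
\bibitem[Gentzkow and Kamenica(2016)]{GK} Gentzkow M, Kamenica E (2016) A Rothschild--Stiglitz approach to Bayesian persuasion. \emph{American Economic Review} 106(5).
\bibitem[Jiang et~al.(2025)]{JKLS} Jiang S, Kapralov M, Li L, Sidford A (2025) Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740.
\bibitem[Jourdain and Margheriti(2020)]{JM} Jourdain B, Margheriti W (2020) A new family of one dimensional martingale couplings. \emph{Electronic Journal of Probability} 25. arXiv:1808.01390.
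\bibitem[Jourdain and Pag\`es(2020)]{JP} Jourdain B, Pag\`es G (2020) Quantization and martingale couplings. arXiv:2012.10370.
\bibitem[Kamenica and Gentzkow(2011)]{KG} Kamenica E, Gentzkow M (2011) Bayesian persuasion. \emph{American Economic Review} 101(6).
\bibitem[Kolotilin et~al.(2023)]{KCW} Kolotilin A, Corrao R, Wolitzky A (2023) Persuasion and matching: Optimal productive transport. arXiv:2311.02889.
\bibitem[Lyu et~al.(2023)]{LSZ} Lyu Q, Suen W, Zhang Y (2023) Coarse information design. arXiv:2305.18020.
\bibitem[Sayin and Ba\c{s}ar(2019)]{SB} Sayin MO, Ba\c{s}ar T (2019) Bayesian persuasion with state-dependent quadratic cost measures. arXiv:1907.09070.
\bibitem[Shah et~al.(2023)]{SAJ} Shah S, Amin S, Jaillet P (2023) Information design for hybrid work under infectious disease transmission risk. arXiv:2312.04073.
\bibitem[Wilson(1989)]{W} Wilson R (1989) Efficient and competitive rationing. \emph{Econometrica} 57(1).
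\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Preliminaries}
We use three known results.

\begin{fact}[\citealp{JM}, inequality (1.1)]\label{f:JM}
If $X\cx Y$ are real and integrable, their laws admit a coupling with $\E[Y\mid X]=X$ and $\E|Y-X|\le2W_1(X,Y)$.
\end{fact}

\begin{fact}[\citealp{JKLS}, Theorem 1.2]\label{f:LP}
Consider a feasible program $\min\{c^\top x: Mx=d,\ \underline x\le x\le\overline x\}$ with $n_1$ variables and $n_2$ equations, where each column of $M$ has at most two nonzero entries. Let $W$ bound the absolute values of all entries of the data, the absolute reciprocals of the nonzero entries of $M$, and $\max_i(\overline x_i-\underline x_i)/\min_i(\overline x_i-\underline x_i)$. For $\delta>0$, a randomized algorithm running in time $\tO\big((n_1+n_2^{3/2})\,\mathrm{polylog}(W/\delta)\big)$ returns, with high probability, a point $x$ with $\underline x\le x\le\overline x$, $\|Mx-d\|_\infty\le\delta$, and cost at most the optimum plus $\delta$.
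\end{fact}

\begin{fact}[two-point posteriors; see \citealp{KCW}]\label{f:pair}
For any plan $(a,X)$ there is, on an extension of the probability space, a signal $\Sigma=(a,x^-,x^+)$ with $\E[X\mid\Sigma]=a$ and $X\in\{x^-,x^+\}$, where either $x^-<a<x^+$ or $x^-=a=x^+$.
\end{fact}

Fact~\ref{f:pair} follows from an explicit, and hence measurable, decomposition of the law $\rho$ of $X$ given $a$. Keep the atom of $\rho$ at $a$. For $x<a<x'$, give the law on $\{x,x'\}$ with mean $a$ the weight $(x'-x)\rho(dx)\rho(dx')/\int(t-a)_+\rho(dt)$. The resulting mixture is $\rho$.

Recall also that $[0,1]$-valued variables with equal means satisfy $X\cx Y$ if and only if $\E(c-X)_+\le\E(c-Y)_+$ for all $c\in[0,1]$. At each $c$, this inequality is equivalent to $\E(X-c)_+\le\E(Y-c)_+$.

Condition $(\mathrm A_s)$ has two consequences. First, conditioning on $(b,X)$ removes the linear term, so
\begin{equation}\label{eq:cancel}
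\E[Y\mid b,X]=X\quad\Longrightarrow\quad|\E\,u(b,Y)-\E\,u(b,X)|\le\eta\,\E|Y-X|^s .
\end{equation}
Second, taking $|\theta-\theta_0|=1/2$ gives $|q|\le2+\eta$. Hence $u$ is Lipschitz in $\theta$ with constant $2+2\eta\le4\eta$. Condition $(\mathrm C_s)$ implies $(\mathrm A_s)$, and also its analogue with the two variables exchanged. It therefore makes $u$ $4\eta$-Lipschitz in $a$ as well.

\subsection{Proofs for Sec.~\ref{sec:interval}}\label{app:interval}
Each function in (P2) and (P3) is continuous and monotone, with values in $[0,1]$. On each closed cell it therefore stays between two consecutive levels of its family, counting the levels $k=0$ and $k=n$. In particular, every cell has mass at most $2/n$. By (P1) it has length at most $1/n$.

Let $c$ lie in a cell $[t,t']$ of mass $p$, and put $d=\min\{c-t,t'-c\}$. The function $(c-\cdot)_+$ is affine on every other cell, so only this cell contributes to $g(c)$. The two expressions for $g$ bound its contribution by $p(c-t)$ and by $p(t'-c)$. Hence
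\begin{equation}\label{eq:gap}
0\le g(c)\le\min\{I(c),\,J(c),\,pd\},\qquad pd\le p(t'-t)/2\le n^{-2}.
\end{equation}

\subsubsection*{Proof of Lemma~\ref{lem:weights}}
We construct $w_-$ with $\E\,w_-(a)\le\omega/2$. The reflection $\theta\mapsto1-\theta$ then gives $w_+$. Define
\[
T(c)=\sup\Big\{\int\chi\,dF:\ \chi:[0,1]\to[0,1]\text{ Borel},\ \int(\theta-c)\chi\,dF\le0\Big\}.
\]
This function is nondecreasing. For a plan $(a,\theta)$ for $F$, the choice $\chi(\theta)=\P(a\le c\mid\theta)$ is admissible, so $\P(a\le c)\le T(c)$. The plan $(\theta,\theta)$ gives $F\le T$.

For $x\in[0,1]$, the set $\{c:T(c)\le x\}$ is an initial segment of $[0,1]$, and $\P(a\le c)\le x$ at each of its points. Therefore $\P(T(a)\le x)\le x$, and
\begin{equation}\label{eq:T}
\E\,T(a)^{-1/2}\le\int_0^1x^{-1/2}dx=2 .
\end{equation}
Since $|\theta-c|=2(c-\theta)_++(\theta-c)$, every admissible $\chi$ also satisfies
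\begin{equation}\label{eq:abs}
\int|\theta-c|\,\chi\,dF\le2I(c).
\end{equation}
Fix $c$, and let $t,t',p,d$ be as above.

\medskip\noindent\underline{General prior.} Let $w_-=\min\{1,8/(n\sqrt T)\}$. By \eqref{eq:T}, $\E\,w_-(a)\le16/n$. Put $x=n\sqrt{T(c)}$. If $x\le8$, then $w_-(c)=1$, and \eqref{eq:gap} gives $g(c)\le w_-(c)I(c)$.

Suppose $x>8$. By (P2), $p\le(2k+1)/n^2$ for some $k\le n\sqrt{F(c)}\le x$. States outside the cell are at distance at least $d$ from $c$, so \eqref{eq:abs} gives $d\,(T(c)-p)\le2I(c)$. Thus
\[
g(c)\le pd\le\frac{2p}{T(c)-p}\,I(c)\le\frac{2(2x+1)}{x^2-2x-1}\,I(c)\le\frac8x\,I(c)=w_-(c)I(c).
\]

\noindent\underline{Bounded density.} Here $D\ge1$, so $r>8$. A measure of mass $M$ with density at most $D$ has first absolute moment at least $M^2/(4D)$ about any point. Hence \eqref{eq:abs} gives $I\ge T^2/(8D)$.

Let $w_-=\min\{1,8r^2n^{-2}I^{-2/r}\}$. We have $(8D)^{2/r}=\sqrt e$ and $T^{-4/r}\le T^{-1/2}$. By \eqref{eq:T},
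\[
\E\,w_-(a)\le16\sqrt e\,r^2/n^2\le\tfrac{53}{2}\,r^2/n^2 .
\]
Now put $x=nI(c)^{1/r}$. If $x\le\sqrt8\,r$, then $w_-(c)=1$ and \eqref{eq:gap} again suffices. Otherwise, by (P3), choose $k$ with $(k/n)^r\le I\le((k+1)/n)^r$ on the cell. Then $k\ge x-1\ge x/2\ge r$. Because $F\ge I$, the function $F$ lies between two consecutive levels of index at least $k$. Each of $F$ and $I$ therefore varies over the cell by a factor of at most
\[
(1+1/k)^r\le e^{r/k}\le1+2r/k\le1+4r/x .
\]
It follows that $p\le(4r/x)F(t)$ and $F(t)(t'-t)\le I(t')-I(t)\le(4r/x)I(t)$. By \eqref{eq:gap},
\[
g(c)\le p(t'-t)/2\le8r^2x^{-2}I(c)=w_-(c)I(c). \tag*{$\square$}
\]

\subsubsection*{Proof of Lemma~\ref{lem:contract}}
Apply Fact~\ref{f:pair} to $(a,\theta)$ to obtain $\Sigma=(a,x^-,x^+)$. Let $U$ be uniform on $(0,1)$ and independent of $(\Sigma,\theta)$. Consider the random, possibly empty, interval
\[
Z=\{c\in[0,1]:\ w_-(c)\le U\text{ and }w_+(c)\le U\}.
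\]
Lemma~\ref{lem:weights}, applied to the plans $(a,\theta)$ and $(\theta,\theta)$, gives $\P(a\notin Z)\le\omega$ and $\P(\theta\notin Z)\le\omega$.

Let $R_1=\{x^-,x^+\in Z\}$ and $R_3=\{a\notin Z\}$. These events are disjoint because $Z$ is an interval. Let $R_2$ be the complement of their union. All three events are determined by $(\Sigma,U)$. Put $\bar\theta=\E[\theta\mid R_3]$, or $\bar\theta=0$ if $R_3$ is null, and define
\[
(b,X)=\begin{cases}(a,\theta)&\text{on }R_1,\\ (a,a)&\text{on }R_2,\\ (\bar\theta,\bar\theta)&\text{on }R_3.\end{cases}
\]
Then $\P(b\ne a)\le\P(R_3)\le\omega$.

\medskip\noindent\underline{Claim 1.} $\E[X\mid b]=b$ and $\E[\theta\mid b,X]=X$.

We have $\E[\theta\mid\Sigma,U]=a$. For bounded Borel functions $\phi$ and $\psi$, it follows that
\begin{align*}
\E[(X-b)\phi(b)]&=\E[(\theta-a)\phi(a);R_1]=0,\\
\E[(\theta-X)\psi(b,X)]&=\E[(\theta-a)\psi(a,a);R_2]+\psi(\bar\theta,\bar\theta)\,\E[\theta-\bar\theta;R_3]=0 .
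\end{align*}

\noindent\underline{Claim 2.} $\E|\theta-X|\le3\omega$.

The event $R_1$ contributes nothing, and $R_3$ contributes at most $\omega$. Condition on a value of $(\Sigma,U)$ in $R_2$. The state then takes two values, with probabilities $q$ and $1-q$, and at least one of them lies outside $Z$. Hence
\[
\E[\,|\theta-a|\mid\Sigma,U]=2q(1-q)(x^+-x^-)\le2\min\{q,1-q\}\le2\,\P(\theta\notin Z\mid\Sigma,U).
\]
So $R_2$ contributes at most $2\omega$.

\medskip\noindent\underline{Claim 3.} $X\cx\nu$.

Fix $c\in[0,1]$. On $R_1\cup R_2$ we have $X\in Z$. If also $U<w_-(c)$, then $X>c$, since $w_-$ is nonincreasing. Applying Jensen's inequality given $(\Sigma,U)$ on $R_2$, we obtain
\[
\E[(c-X)_+;R_1\cup R_2]\le\E[(c-\theta)_+;U\ge w_-(c)]=(1-w_-(c))I(c)\le\E(c-\nu)_+ .
\]
The last step uses $g\le w_-I$. In the same way, $\E[(X-c)_+;R_1\cup R_2]\le\E(\nu-c)_+$.

If $c\le\bar\theta$, then $(c-X)_+$ vanishes on $R_3$, so $\E(c-X)_+\le\E(c-\nu)_+$. If $c\ge\bar\theta$, then $(X-c)_+$ vanishes on $R_3$, so $\E(X-c)_+\le\E(\nu-c)_+$. Since $\E X=\mu^\circ=\E\nu$ by Claim 1, the claim follows.\qed

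\subsubsection*{Proof of Lemma~\ref{lem:spread}}
Couple $X$ with $Y\sim F_n$ as in Fact~\ref{f:JM}, drawing $Y$ independently of $b$ given $X$. Then $\E[Y\mid b,X]=X$, so $(b,Y)$ is a plan for $F_n$. By \eqref{eq:cancel}, its value is at least $\E\,u(b,X)-\eta\,\E|Y-X|^s$.

Since $|Y-X|\le1$ and $s\ge1$, we have $\E|Y-X|^s\le2W_1(X,\nu)$. Since $s\le2$, we also have $\E|Y-X|^s\le(\E(Y-X)^2)^{s/2}=(\E\nu^2-\E X^2)^{s/2}$.\qed

\subsubsection*{Proof of Theorem~\ref{thm:structure}}
Under the mechanism induced by a plan for $F_n$, we have $\E[\theta\mid b,\nu]=\nu$ and $|\theta-\nu|\le1/n$. By \eqref{eq:cancel}, the value of the mechanism is at least that of the plan minus $\eta n^{-s}$. It therefore suffices to show that every plan $(a,\theta)$ for $F$ satisfies
\begin{equation}\label{eq:goal}
\E\,u(a,\theta)-V_n^*\le E_n-\eta n^{-s}.
\end{equation}

\noindent\underline{Cases (i) and (ii).} Take $(b,X)$ from Lemma~\ref{lem:contract}. By \eqref{eq:cancel} and $0\le u\le1\le\eta$,
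\[
\E\,u(b,X)\ge\E\,u(b,\theta)-3\eta\omega\ge\E\,u(a,\theta)-4\eta\omega .
\]
Moreover, $W_1(X,\nu)\le\E|X-\theta|+\E|\theta-\nu|\le3\omega+1/n$, and
\[
\E\nu^2-\E X^2\le\E\theta^2-\E X^2=\E(\theta-X)^2\le3\omega .
\]
Lemma~\ref{lem:spread} now bounds the left side of \eqref{eq:goal} by
\[
4\eta\omega+\eta\min\{6\omega+2/n,\ (3\omega)^{s/2}\}.
\]
For $\omega=32/n$ this is at most $322\eta/n$. For $\omega=53r^2/n^2$ it is at most $371\eta r^2/n^s$. This proves (i) and (ii).

\medskip\noindent\underline{Case (iii).} Here we may move the posterior means slightly, so a simpler contraction works. Let $\gamma=n^{-2}$, and note that $I(\mu^\circ)=J(\mu^\circ)$. If this number is at most $\gamma$, put $X=\mu^\circ$. Otherwise choose $t^-<\mu^\circ<t^+$ with $I(t^-)=J(t^+)=\gamma$, and put $X=\min\{t^+,\max\{t^-,\theta\}\}$. In both cases, $\E X=\mu^\circ$ and $\E|\theta-X|\le2\gamma$.

We check that $X\cx\nu$. This is clear if $X$ is constant. Otherwise, for $c\le t^+$, \eqref{eq:gap} gives
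\[
\E(c-X)_+=(I(c)-\gamma)_+\le I(c)-g(c)=\E(c-\nu)_+ ,
\]
and for $c>t^+$ we have $\E(X-c)_+=0$.

Let $b=\E[X\mid a]$. Then $(b,X)$ is a plan and $\E|b-a|\le\E|X-\theta|\le2\gamma$. Its value is therefore at least $\E\,u(a,\theta)-2\gamma(L+4\eta)$. Also, $\E\nu^2-\E X^2\le\E\theta^2-\E X^2\le2\E|\theta-X|\le4\gamma$. By Lemma~\ref{lem:spread}, the left side of \eqref{eq:goal} is at most
\[
2(L+4\eta)n^{-2}+\eta(2/n)^s\le2Ln^{-2}+12\eta n^{-s}. \tag*{$\square$}
\]

\subsection{Proofs for Sec.~\ref{sec:alg}}\label{app:alg}

\subsubsection*{Proof of Lemma~\ref{lem:grid}}
Take a plan for $F_n$ and refine it by Fact~\ref{f:pair}. Consider a posterior with mean $a\notin\A$. It is supported on two points $x<x'$ among the $\nu_j$. Let $a^-<a<a^+$ be the neighbors of $a$ in $\A$. Since $x,x'\in\A$, we have $x\le a^-<a^+\le x'$.

A law on $\{x,x'\}$ is an affine function of its mean. The posterior is therefore a mixture of the laws on $\{x,x'\}$ with means $a^-$ and $a^+$. Splitting every such posterior in this way gives a feasible solution of \eqref{LP}. It remains to choose the grid and bound the loss from one split.

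(a) Let $\mathcal Y=\{0,1/\tau,\dots,1\}\cup\{y_0,\dots,y_\ell\}$. Let $\A$ consist of $0$, $1$, the $\nu_j$, and the endpoints of the nonempty closed intervals $m^{-1}(\{y\})$ for $y\in\mathcal Y$. Its size is as stated.

If $m(a)\in\mathcal Y$, the level set of $m$ through $a$ contains $[a^-,a^+]$, and the split costs nothing. Otherwise $y<m(a)<y'$ for consecutive points $y,y'$ of $\mathcal Y$. If $m(a^-)<y$, then continuity would put the nonempty set $m^{-1}(\{y\})$ inside $(a^-,a)$, contrary to the choice of $a^-$. So $m(a^-)\ge y$, and likewise $m(a^+)\le y'$. The Lipschitz bound on $(y,y')$ and upper semicontinuity at its endpoints now give $u(a^\pm,\theta)\ge u(a,\theta)-\lambda/\tau$ for every $\theta$. The split costs at most $\lambda/\tau$.

(b) Let $\A=\{\nu_1,\dots,\nu_N\}\cup\{0,1/n,\dots,1\}$. For $b\in[x,x']$, put $q(b)=(b-x)/(x'-x)$. The posterior on $\{x,x'\}$ with mean $b$ is worth
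\[
\Phi(b)=q(b)u(b,x')+(1-q(b))u(b,x).
\]
Its derivative is
\[
\Phi'(b)=\frac1{x'-x}\int_x^{x'}\partial_\theta u(b,\theta)\,d\theta+q(b)\,\partial_au(b,x')+(1-q(b))\,\partial_au(b,x).
\]
For $b,b'\in[x,x']$, condition $(\mathrm C_s)$ and $s\le2$ give
\[
|\Phi'(b)-\Phi'(b')|\le2\eta|b-b'|^{s-1}+\frac{|b-b'|}{x'-x}\,\eta(x'-x)^{s-1}\le3\eta|b-b'|^{s-1}.
\]
The split replaces $\Phi(a)$ by the value at $a$ of the chord of $\Phi$ over $[a^-,a^+]$. By the mean value theorem, the loss is at most $3\eta(a^+-a^-)^s\le3\eta/n^s$.\qed

\subsubsection*{Proof of Lemma~\ref{lem:solve}}
\underline{Rescaling.} For $a\in\A$, let
\[
\sigma_a=\min\Big\{\sum_jp_j(a-\nu_j)_+,\ \sum_jp_j(\nu_j-a)_+\Big\}.
\]
In a feasible solution, the sums $\sum_jz_{ja}(a-\nu_j)_+$ and $\sum_jz_{ja}(\nu_j-a)_+$ are equal, so both are at most $\sigma_a$. Hence $z_{ja}\le\bar z_{ja}$, where $\bar z_{ja}=\min\{p_j,\sigma_a/|\nu_j-a|\}$ if $\nu_j\ne a$, and $\bar z_{ja}=p_j$ otherwise.

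Substitute $z_{ja}=\bar z_{ja}x_{ja}$ with $0\le x_{ja}\le1$. Put $\alpha_{ja}=\bar z_{ja}/p_j$. Put $\beta_{ja}=\bar z_{ja}(\nu_j-a)/\sigma_a$, or $\beta_{ja}=0$ if $\sigma_a=0$. In either case $\bar z_{ja}(\nu_j-a)=\sigma_a\beta_{ja}$. The constraints of \eqref{LP} become
\begin{equation}\label{eq:scaled}
\sum_a\alpha_{ja}x_{ja}=1,\qquad\sum_j\beta_{ja}x_{ja}=0 .
\end{equation}
All coefficients, including those of the objective, lie in $[-1,1]$. Each equation has at most $K$ terms, since $N\le K$.

\medskip\noindent\underline{Solving.} Let $\delta=\epsilon/(7K^2)$. In \eqref{eq:scaled}, replace each coefficient of absolute value below $\delta$ by zero. Add to each equation its own slack variable, with range $[-K\delta,K\delta]$. Every solution of \eqref{eq:scaled} in the unit cube extends to a solution of the new program. That program is therefore feasible, with optimum at least $\val(\A)$.

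Fact~\ref{f:LP} applies with $n_1=NK+N+K$, $n_2\le2K$ and $W=1/\delta$. In time $\tO(NK+K^{3/2})$ it returns a point $x$ with value at least $\val(\A)-\delta$. Accounting for the deleted coefficients, the slacks and the solver's tolerance, $x$ satisfies each equation of \eqref{eq:scaled} to within $\zeta=(2K+1)\delta$. The corresponding $z\ge0$ satisfies
\[
\sum_az_{ja}\le(1+\zeta)p_j,\qquad |e_a|\le\zeta\sigma_a,\quad\text{where } e_a=\sum_j(\nu_j-a)z_{ja}.
\]

\noindent\underline{Repair.} If $e_a>0$, let $t_a=e_a/\sum_jp_j(a-\nu_j)_+$, which is at most $\zeta$. Add $t_ap_j$ to $z_{ja}$ for every $j$ with $\nu_j<a$. If $e_a<0$, proceed symmetrically. All the mean constraints now hold exactly, and
\[
\sum_az_{ja}\le(1+(K+1)\zeta)p_j\le(1+6K^2\delta)p_j .
\]
Divide $z$ by $1+6K^2\delta$. Then assign the unused mass of each state $\nu_j$ to the signal $a=\nu_j$, which does not affect the mean constraints. The result is exactly feasible. Since $0\le u\le1$, its value is at least
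\[
\frac{\val(\A)-\delta}{1+6K^2\delta}\ge\val(\A)-7K^2\delta=\val(\A)-\epsilon .
\]
The rescaling and the repair take $O(NK)$ operations.\qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}
Choose the least $n$ for which the applicable bound $E_n$ of Theorem~\ref{thm:structure} is at most $\epsilon/3$. In case (iii), use Theorem~\ref{thm:structure}(iii) with $L=4\eta$. Then $n=O(\epsilon^{-1})$ in case (i), and $n=O(\epsilon^{-1/s})$ in cases (ii) and (iii). The partition and the numbers $p_j,\nu_j$ are found in time $\tO(n)$, using $\int_0^t\theta\,dF=tF(t)-I(t)$.

In cases (i) and (ii), use the grid of Lemma~\ref{lem:grid}(a) with $\tau=1+\lceil3\lambda/\epsilon\rceil$, so that $K=O(\epsilon^{-1})$. In case (iii), use the grid of Lemma~\ref{lem:grid}(b), so that $K=O(\epsilon^{-1/s})$; its error $3\eta/n^s$ is at most $E_n$. In every case $\val(\A)\ge V_n^*-\epsilon/3$.

Evaluate $u$ at the $NK$ points $(a,\nu_j)$, and apply Lemma~\ref{lem:solve} with accuracy $\epsilon/3$. With high probability, this gives a plan for $F_n$ with value at least $V_n^*-2\epsilon/3$. By Theorem~\ref{thm:structure}, the induced mechanism is $\epsilon$-optimal, and it uses at most $7n$ intervals.

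The product $NK$ is $O(\epsilon^{-2})$, $O(\epsilon^{-1-1/s})$ and $O(\epsilon^{-2/s})$ in the three cases. Since $s\le2$, the same bounds cover $K^{3/2}$ and the time needed to construct the grid.\qed

\subsection{Proofs for Sec.~\ref{sec:lower}}\label{app:lower}

\subsubsection*{Proof of Theorem~\ref{thm:lower}(a)}
Let $c\in(0,1)$ be a small absolute constant, and put $N=\lfloor c\epsilon^{-1/s}\rfloor$. Put $K=\lfloor c/\epsilon\rfloor$ for the class $\mathcal U_s$, and $K=N$ for the class $\mathcal U_s'$. Take $\epsilon\le1/40$ small enough that $N,K\ge16$. We show that more than $NK/32$ evaluations are needed.

Divide $[9/20,11/20)$ into $N$ equal half-open intervals $S_j$ with midpoints $\theta_j$. Divide it also into $K$ equal half-open intervals $A_i$ with midpoints $a_i$. Let $\phi(x)=\cos^2(\pi x)$ for $|x|\le1/2$, and $\phi(x)=0$ otherwise. This function has a Lipschitz derivative and integral $1/2$. For a map $\xi:\{1,\dots,N\}\to\{1,\dots,K\}$, define
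\[
u_\xi(a,\theta)=40\epsilon\sum_{j=1}^N\phi\big(10K(a-a_{\xi(j)})\big)\,\phi\big(10N(\theta-\theta_j)\big).
\]
The summands are supported on rectangles with disjoint interiors, so $0\le u_\xi\le1$ and $|\partial_au_\xi|=O(\epsilon K)$. Over a distance $\Delta$ in $\theta$, the derivative $\partial_\theta u_\xi$ changes by
\[
O(\epsilon\min\{N,N^2\Delta\})=O(\epsilon N^s\Delta^{s-1}).
\]
When $K=N$, this bound holds for both partial derivatives and in every direction. The implied constants are absolute, so $u_\xi$ lies in the required class once $c$ is small enough.

\medskip\noindent\underline{Claim 1.} $V^*\ge2\epsilon$ for every $\xi$.

Send signal $j$ on $S_j$. To make its posterior mean $a_{\xi(j)}$, we must offset a first moment of at most $\frac1{10}\cdot\frac1{10N}$. We do so by also sending signal $j$, with a suitable constant probability, on $[0,1/4]$ or on $[3/4,1]$. The means $1/8$ and $7/8$ of these intervals are at distance at least $1/4$ from every $a_i$. A mass of at most $1/(25N)$ therefore suffices for each $j$. The total is at most $1/25$, which is available on either side. The remaining mass receives one further signal. This mechanism has value at least $40\epsilon\cdot N\cdot\frac1{20N}=2\epsilon$.

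\medskip\noindent\underline{Claim 2.} If $\xi$ is uniformly random, an algorithm that makes at most $Q\le NK/32$ evaluations returns a mechanism with expected value at most $\epsilon/2$.

For a mechanism with posterior mean $a$, put
\[
\rho_j(i)=20N\int_{S_j}\phi\big(10N(\theta-\theta_j)\big)\,\P(a\in A_i\mid\theta)\,d\theta .
\]
These numbers depend only on the mechanism and the prior, and $\sum_i\rho_j(i)\le1$. The value of the mechanism under $u_\xi$ is at most $(2\epsilon/N)\sum_j\rho_j(\xi(j))$.

Fix the algorithm's random choices. An evaluation in $A_i\times S_j$ is determined by the answer to the question whether $\xi(j)=i$, and we give the algorithm this answer. All other evaluations return zero. Given the answers so far, each $\xi(j)$ has either been found or is uniform on the values not yet excluded. At the end of the run, divide the indices $j$ into three groups.
\begin{itemize}
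\item Indices with at least $K/2$ negative answers. There are at most $2Q/K$ of them.
\item Other indices for which $\xi(j)$ was found. A question about an unfound index with fewer than $K/2$ negative answers succeeds with probability at most $2/K$. The expected size of this group is thus at most $2Q/K$.
\item The remaining indices. For each, the expectation of $\rho_j(\xi(j))$ given the answers is at most $2/K$.
\end{itemize}
Therefore $\E\sum_j\rho_j(\xi(j))\le4Q/K+2N/K\le N/4$, which proves the claim.

\medskip
By Claim 1, an algorithm that is $\epsilon$-optimal with probability $2/3$ on every $u_\xi$ obtains expected value at least $2\epsilon/3$. By Claim 2, it must make more than $NK/32$ evaluations in the worst case.\qed

\subsubsection*{Proof of Theorem~\ref{thm:lower}(b)}
Let $u(a,\theta)=1-\frac14|\theta-a|^s$. It is $\frac12$-Lipschitz in each variable, so it lies in $\mathcal U_1$ when $s=1$. For $s>1$, the function $\mathrm{sgn}(x)|x|^{s-1}$ is H\"older with exponent $s-1$ and constant $2^{2-s}$. The partial derivatives of $u$ then have H\"older constant at most $\frac s4\,2^{2-s}\,2^{(s-1)/2}\le1$, so $u\in\mathcal U_s'$.

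Full information gives $V^*=1$. Consider a mechanism based on intervals of lengths $\Delta_1,\dots,\Delta_N$. Given the interval and the signal, $\theta$ is uniform on the interval. Hence $\E|\theta-a|\ge\sum_j\Delta_j^2/4\ge1/(4N)$. By Jensen's inequality, the loss $\frac14\E|\theta-a|^s$ is at least $\frac14(4N)^{-s}$.\qed

\subsubsection*{Proof of Theorem~\ref{thm:lower}(c)}
Let $\Lambda\ge e$, let $U$ be uniform on $[0,1]$, and let $F=G$ be the law of $\theta=e^{-\Lambda U}$. Then $G^{-1}(y)=e^{-\Lambda(1-y)}$ for $y<1$. For a posterior mean $a\in[e^{-\Lambda},1]$, the planner's utility $x=1-m(a)\in(0,1]$ solves $e^{-\Lambda x}=xa$. We have $x\ge1/\Lambda$, since otherwise $e^{-\Lambda x}>1/e\ge1/\Lambda>xa$. Taking logarithms gives
\begin{equation}\label{eq:log}
\frac{-\ln a}{\Lambda}\le u(a,\theta)\le\frac{-\ln a+\ln\Lambda}{\Lambda}.
\end{equation}
Full information therefore yields $V^*\ge\E U=1/2$.

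Now consider a mechanism based on $N$ intervals, and let $\nu$ be the conditional mean of $\theta$ given the interval. The intervals of positive probability correspond to a partition of the range of $U$ into at most $N$ intervals $[x_j,x_j+p_j]$. On the $j$th of these,
\[
\nu=e^{-\Lambda x_j}\,\frac{1-e^{-\Lambda p_j}}{\Lambda p_j}\ge\frac{e^{-\Lambda x_j}}{1+\Lambda},
\]
where we used $1-e^{-t}\ge t/(1+t)$. The posterior mean $a$ is a conditional expectation of $\nu$, so $\E[-\ln a]\le\E[-\ln\nu]$. Also,
\[
\sum_jp_jx_j=\frac12-\frac12\sum_jp_j^2\le\frac12-\frac1{2N}.
\]
By \eqref{eq:log}, the value of the mechanism is at most $\frac12-\frac1{2N}+\frac{2\ln(1+\Lambda)}{\Lambda}$. For large $\Lambda$, this is at most $V^*-1/(4N)$.\qed

\end{document}
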